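\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\cW{\mathcal W}

\title{Optimal contract design via entropy inequalities: brokerage fees for a client with a private signal of unknown quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a continuous-time optimal contract problem that combines a hidden action, a persistent private signal and adverse selection. The setting is the Gaussian brokerage model of Alvarez and Nadtochiy, with risk-neutral parties, quadratic costs and no messages after signing. We leave the trading rate unconstrained, and we let the quality of the signal (an $R^2$, constant in time) be known to the client only. For every prior with a continuous, strictly increasing hazard rate, we construct a menu that is optimal among all menus of measurable path-dependent fees, and we show that the induced trading is unique. Each fee scores the client against a mixture of the hindsight-optimal trading rate and the broker's Kalman forecast, with weights given by two ordinary differential equations. The main step is a sharp lower bound on the information rent left by an arbitrary fee, derived from the entropy power and Stam inequalities. We also show that the broker's loss is asymptotic to an explicit multiple of $\epsilon^{2/3}$ as the inventory noise $\epsilon$ vanishes, and we find the exact share of the signal's value that she can guarantee without a prior.
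\end{abstract}

\section{Introduction}

In an optimal contract problem, a principal commits to a payment rule and an agent responds with an action that she cannot monitor. If the two parties observe the same diffusion, the agent's continuation value can be used as a state variable, and the principal faces a standard control problem \cite{HM,Sannikov,CPT}. This reduction loses its force when the agent also observes a signal of his own: his continuation value then depends on the signal, while the final payment must not. Alvarez and Nadtochiy \cite{AN} single out this informational constraint, point to the lack of any tractable description of the solutions, and prove that an optimal contract exists within a compact class. Their motivating example, which grew out of \cite{ANW}, is a broker whose client trades on a proprietary forecast of the price. They leave open what the optimal fee looks like.

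If the broker knows how good the forecast is, and the compactness restriction is dropped, this question has a short answer. A fixed charge plus a share of the trading profit attains the first best (Proposition \ref{prop:known}). However, the fixed charge is computed from the quality of the signal, and a broker who cannot see a proprietary signal is unlikely to know its quality. The substantial question is therefore the third-best one: which menu of fees should she offer to a client who privately knows how well he will be able to predict? We answer this question.

The client's type $\theta$ is the fraction of the error variance of the price-based forecast of the drift that his signal removes. Fees are arbitrary Borel functions of the paths of the price $P$ and of the noisy inventory $Z$. Assume that the trading rate is unconstrained and that the prior of $\theta$ has a continuous, strictly increasing hazard rate. Theorem \ref{thm:main} shows that the following fees form an optimal menu, for every horizon and all positive levels of noise:
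\[
\xi^\theta=k(\theta)+\int_0^T Z_t\,dP_t-2\phi_a\int_0^T\tau_t\,dZ_t+\phi_a\int_0^T\tau_t^2\,dt,
\qquad
\tau_t=\frac{\rho_t(P_T-P_t)+(1-\rho_t)(T-t)Y_t}{2(\phi_a+\phi_p)}.
\]
Here $\phi_a,\phi_p$ are the cost coefficients of the client and of the broker, $Y$ is the broker's Kalman estimate of the drift from $(P,Z)$, and the deterministic weight $\rho_t\in(0,1)$ depends on $\theta$. In equilibrium the client trades efficiently on the part of his forecast that the broker has already inferred, and trades too little on the rest. In particular, menus of profit shares are never optimal.

\smallskip

It is worth explaining where the difficulty lies. Optimizing over quadratic fees is a deterministic problem. But a general fee induces a non-Gaussian filter for the broker, and she might hope to profit from this, for example by making the client encode his signal in the order flow. We exclude such gains without solving the client's problem. A slightly better informed client can reproduce the law of $(P,Z)$ generated by any given strategy, so that no fee can tell the two apart, and he can do so at a lower cost. We express his saving through the entropy and the Fisher information of the broker's filter. The entropy power and Stam inequalities then show that, for a given filtering error, Gaussian strategies make the marginal saving smallest (Theorem \ref{thm:rent}). A separate comparison argument verifies the global incentive constraints.

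Moral hazard with adverse selection in continuous time is studied in \cite{Sung,CWY} and, most recently, in \cite{AEH}, where a problem with two types is reduced to a state-constrained control problem. In these papers the private information is a constant parameter. Persistent private information is treated in \cite{Williams}, where the agent reports it. Screening on the precision of information goes back to the static models of \cite{BP,Osband}; see also \cite{CL,DPS}. There too the agent can report what he learns. We know of no earlier exact solution in which the type governs the quality of a flow of information that reaches the principal only through noisy observations.

Several ideas in the proof are borrowed. The virtual surplus argument is that of \cite{Myerson,LT}, and undetectable deviations are a classical tool (see, e.g., \cite{Rahman}). Our deviation is built with the mimicking theorem of \cite{BS}. Lemma \ref{le:entropy} is a version of the identity of Mayer-Wolf and Zakai \cite{MZ}. The use of conditional entropy power to compare two noisy views of a Gaussian source comes from the converse theorems for the CEO problem in information theory \cite{Oohama,KH}.

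\smallskip

The paper proceeds as follows. Section \ref{sec:form} formulates the problem and settles the case of a known type. Section \ref{sec:relax} bounds the information rent, which yields a deterministic relaxed problem, and solves the latter. Section \ref{sec:sol} constructs the optimal menu. Section \ref{sec:cost} treats small inventory noise and the broker who has no prior. Two longer proofs are given in the Appendix.

\section{Formulation of the optimal contract problem}\label{sec:form}

We fix $T,\sigma,\epsilon,\phi_a>0$, $\phi_p\ge0$ and a reservation value $R_a\in\RR$, and we set
\[
\phi:=\phi_a+\phi_p,\quad b_t:=\frac{T-t}{2\phi},\quad \Sigma_t:=\sigma\tanh\frac t\sigma,\quad g_t:=\frac{\Sigma_t^2}{\sigma^2},\quad q^\theta_t:=\theta(1+g_t-\theta g_t).
\]
Note that $\dot\Sigma=1-g>0$, that $\Sigma_t\le t$, and that $q_t^\theta$ increases from $0$ to $1$ as $\theta$ runs through $[0,1]$. We often omit the time variable.

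\begin{definition}\label{def:A}
A strategy of a client of type $\theta\in(0,1]$ consists of a filtered probability space $(\Omega,(\cF_t),\PP)$, a Brownian motion $(B^1,B^2,B^3)$ on it, and a progressively measurable real process $\pi$ with $\EE\int_0^T\pi_t^2dt<\infty$. The price $P$, the inventory $Z$ and the client's forecast $m$ start from zero and satisfy
\begin{equation}\label{eq:state}
dP=m\,dt+\sigma\,dB^1,\qquad dZ=\pi\,dt+\epsilon\,dB^2,\qquad dm=\frac{(1-\theta)\Sigma}{\sigma}\,dB^1+\sqrt{q^\theta}\,dB^3.
\end{equation}
We denote a strategy by $\pi$, and the collection of all strategies by $\cA_\theta$.
\end{definition}

For $\theta=1$, the drift $m$ is a Brownian motion $W$ observed by the client, and \eqref{eq:state} is the model of \cite[Section 5]{AN}, without the bounds on $\pi$. For $\theta<1$, it is the same market seen by a less informed client (see Lemma \ref{le:lift} with $\vartheta=1$). The true drift is $W=\int\sqrt{q^\theta}dB^3+\int\sqrt{1-q^\theta}dB^4$. The client observes the first factor and the price, and $m_t=\EE[W_t|\cF_t]$ has mean squared error $(1-\theta)\Sigma_t$. Since $\Sigma_t$ is the error of the Kalman filter based on the price alone, $\theta$ is the $R^2$ of the private signal. The law of $P$ does not depend on $\theta$, and $\EE m_t^2=t-(1-\theta)\Sigma_t$.

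\smallskip

The broker observes $X:=(P,Z)$ only. A \emph{fee} is any Borel function $\xi:C([0,T],\RR^2)\to\RR$. Under every strategy, the law of $X$ is absolutely continuous with respect to that of $(\sigma B^1,\epsilon B^2)$ (\cite[Chapter 7]{LS}). Hence stochastic integrals such as $\int Z\,dP$ have Borel versions that serve for all strategies at once. If $\xi(X)$ is integrable under $\pi$, the objectives of the client and of the broker are, as in \cite{AN},
\[
J_a(\pi,\xi):=\EE\Big[\int_0^TZ\,dP-\xi(X)-\phi_a\int_0^T\pi^2dt\Big],\qquad
J_p(\pi,\xi):=\EE\Big[\xi(X)-\phi_p\int_0^T\pi^2dt\Big].
\]
As $m$ is a martingale orthogonal to $B^2$, we have $\EE\int_0^T Z\,dP=\EE\int_0^TZm\,dt=2\phi\,\EE\int_0^Tb\,m\,\pi\,dt$. Completing the square gives, for $\pi\in\cA_\theta$,
\begin{equation}\label{eq:surplus}
J_a+J_p=S(\theta)-\phi\,\cL(\pi),\qquad
\cL(\pi):=\EE\int_0^T(\pi-bm)^2dt,\qquad
S(\theta):=\phi\int_0^Tb_t^2\big(t-(1-\theta)\Sigma_t\big)dt.
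\end{equation}

\begin{proposition}\label{prop:known}
If the broker knows $\theta$, then the fee $\xi=k+\frac{\phi_p}{\phi}\int_0^TZ\,dP$, with a suitable constant $k$, gives the client the value $R_a$ and gives the broker her first-best value. The same is true if $\pi$ is restricted to a closed interval, as in \cite{AN}.
\end{proposition}
\begin{proof}
Under this fee, $J_a=\frac{\phi_a}{\phi}(J_a+J_p)-k$. Hence the client maximizes the total surplus \eqref{eq:surplus}, by choosing $\pi=bm$ or its projection on the interval. Choose $k$ so that $J_a=R_a$.
\end{proof}

From now on $\pi$ is unconstrained, and the client privately knows his type, which lies in an interval $\Theta=(\underline\theta,\overline\theta)\subset(0,1)$. The broker's prior $F$ has a continuous positive density $f$ on $\Theta$. We write $h:=(1-F)/f$.

\begin{definition}\label{def:menu}
A menu is a family of fees and strategies $(\xi^\theta,\pi^\theta)_{\theta\in\Theta}$, with $\pi^\theta\in\cA_\theta$ and $\xi^\theta(X)$ integrable under $\pi^\theta$, such that $\theta\mapsto J_p(\pi^\theta,\xi^\theta)$ is measurable and $U(\theta):=J_a(\pi^\theta,\xi^\theta)$ satisfies:
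\begin{itemize}
\item[a)] $U(\theta)\ge R_a$ for all $\theta\in\Theta$;
\item[b)] $U(\vartheta)\ge J_a(\pi,\xi^\theta)$ for all $\theta,\vartheta\in\Theta$ and all $\pi\in\cA_\vartheta$ under which $\xi^\theta(X)$ is integrable.
\end{itemize}
\end{definition}

Condition (b) covers joint deviations, in which the client picks the fee of another type and then trades as he likes. The broker's value is
\[
V_p:=\sup_{\text{menus}}\ \int_\Theta J_p(\pi^\theta,\xi^\theta)f(\theta)\,d\theta .
\]
The integral is well defined, because $J_p\le S(1)-R_a$.

\section{Relaxation of the problem}\label{sec:relax}

In this section we bound from below the inefficiency of an arbitrary strategy and the rent that it leaves to better types. Both bounds are in terms of one deterministic function, the broker's normalized filtering error. For $\theta\in(0,1]$, $w\in[0,\theta]$ and $t>0$, we write $q=q^\theta$, $p:=1+g-2\theta g\ge1-g$, and
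\[
c:=\frac{\Sigma b^2}{\epsilon^2},\qquad
G(w):=\frac{(\theta-w)\big(1+g-g(\theta-w)\big)}{\Sigma}=\frac{q-pw-gw^2}{\Sigma},\qquad
\Gamma(w):=-\partial_wG=\frac{p+2gw}{\Sigma}.
\]

\begin{definition}\label{def:W}
$\cW_\theta$ is the set of absolutely continuous $w:[0,T]\to(0,\theta]$ with $w_0=\theta$, such that $u:=(G(w)-\dot w)/w^2$ is nonnegative and integrable. For $w\in\cW_\theta$ and $\kappa>0$, we set
\[
\ell(w):=\int_0^Tw\big(\sqrt c-\sqrt u\big)^2dt,\qquad r(w):=\int_0^Tu\,dt,\qquad
\Lambda(\theta,\kappa):=\inf_{w\in\cW_\theta}\big(\ell(w)+\kappa\, r(w)\big).
\]
\end{definition}

We call the latter the relaxed problem. The definition of $u$ gives
\begin{equation}\label{eq:r}
r(w)=\int_0^T\frac{G(w)}{w^2}dt+\frac1{w_T}-\frac1\theta,\qquad
\int_0^Tuw\,dt=\int_0^T\frac{G(w)}{w}dt+\log\frac\theta{w_T}.
\end{equation}

Until the end of the proof of Theorem \ref{thm:rent}, we fix $\theta\in(0,1)$ and an arbitrary $\pi\in\cA_\theta$. The first lemma places a better informed client on the same probability space.

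\begin{lemma}\label{le:lift}
Let $\vartheta\in(\theta,1]$ and $s_t:=(\vartheta-\theta)\Sigma_t$. An extension of the filtered probability space carries a process $\Delta$ with the following properties. For every $t$, $\Delta_t$ is centered normal with variance $s_t$ and is independent of the original $\cF_t$. In the enlarged filtration, $(P,Z,m+\Delta)$ solves \eqref{eq:state} for the type $\vartheta$, with the same $\pi$.
\end{lemma}
\begin{proof}
Adjoin a Brownian motion $B^4$ independent of $\cF_T$, and define
\[
d\Delta=-\frac{(1-\vartheta)\Sigma}{\sigma^2}\Delta\,dt-\frac s\sigma\,dB^1+\sqrt{q^\vartheta-q^\theta}\,dB^4,\qquad\Delta_0=0.
\]
Since $\Delta$ is Gaussian, the stochastic exponential $M$ of $\sigma^{-1}\int\Delta\,dB^1$ satisfies Novikov's condition on short intervals, and so is a martingale. Let $d\tilde\PP=M_Td\PP$ and $\tilde B^1:=B^1-\sigma^{-1}\int\Delta\,dt$. Then $(\tilde B^1,B^2,B^3,B^4)$ is a $\tilde\PP$-Brownian motion, and
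\[
dP=(m+\Delta)dt+\sigma d\tilde B^1,\qquad
d(m+\Delta)=\frac{(1-\vartheta)\Sigma}{\sigma}d\tilde B^1+\sqrt{q^\theta}dB^3+\sqrt{q^\vartheta-q^\theta}dB^4 .
\]
This is \eqref{eq:state} for the type $\vartheta$. Under $\tilde\PP$, the pair $(\Delta,B^1)$ is centered Gaussian, and
\[
d\Delta=-\frac{(1-\theta)\Sigma}{\sigma^2}\Delta\,dt-\frac s\sigma\,d\tilde B^1+\sqrt{q^\vartheta-q^\theta}\,dB^4 .
\]
One checks that $\dot s=-2(1-\theta)\Sigma s/\sigma^2+s^2/\sigma^2+q^\vartheta-q^\theta$, so that $\tilde\EE\Delta_t^2=s_t$. It follows that $\tilde\EE[\Delta_tB^1_t]$ solves a homogeneous linear equation, and hence vanishes. For the same reason $\tilde\EE[\Delta_tB^1_{t'}]=0$ for all $t\ge t'$. Thus, under $\tilde\PP$, $\Delta_t$ is independent of $B^1_{[0,t]}$, and $B^1$ is a Brownian motion in its own filtration.

Finally, $(M_t,\Delta_t)$ is a function of $(B^1,B^4)_{[0,t]}$. Therefore, for every bounded Borel $\psi$,
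\[
\EE[M_t\psi(\Delta_t)|\cF_t]=\EE[M_t\psi(\Delta_t)|B^1_{[0,t]}]=\tilde\EE\,\psi(\Delta_t).
\]
This shows that $\tilde\PP=\PP$ on $\cF_T$, and that $\Delta_t$ is independent of $\cF_t$ under $\tilde\PP$.
\end{proof}

We keep the notation $\EE$ on the extension. Let $(\cG_t)$ be the augmented filtration of $X$, and let a hat denote the optional projection on it. For $\vartheta\in(\theta,1]$, we define
\[
m^\vartheta:=m+\Delta,\qquad \bar\pi^\vartheta_t:=\EE[\pi_t\,|\,m^\vartheta_t,\cG_t],\qquad
A^\vartheta_t:=\EE(\bar\pi_t^\vartheta-\hat\pi_t)^2\ \le\ A_t:=\EE(\pi_t-\hat\pi_t)^2 .
\]

\begin{lemma}\label{le:mimic}
There exists $\tilde\pi\in\cA_\vartheta$ under which $X$ has the same law as under $\pi$, and such that, for every fee $\xi$ integrable under this law,
\[
J_a(\tilde\pi,\xi)=J_a(\pi,\xi)+\phi_a\int_0^T(A_t-A_t^\vartheta)\,dt.
\]
\end{lemma}
\begin{proof}
We use \cite[Theorem 3.6]{BS}. It concerns an It\^o process with integrable drift and covariance, and a state $\zeta_t$ obtained from it by a continuous updating function. It provides a weak solution of the equation whose drift and covariance are the conditional expectations of the original ones given $\zeta_t$, such that the law of $\zeta_t$ is unchanged for every $t$. We apply it to the process $(P,Z,m^\vartheta)$ of Lemma \ref{le:lift} and to $\zeta_t=(m_t^\vartheta,t,X_{\cdot\wedge t})$, which is an admissible state by \cite[Examples 3.2 and 3.5]{BS}.

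The covariance is deterministic and invertible, and the drifts of $P$ and $m^\vartheta$ are functions of $\zeta_t$. Hence only the drift of $Z$ changes, from $\pi$ to $\bar\pi^\vartheta$, and the weak solution is a strategy of type $\vartheta$. The law of $X$ and the expected profit $\int_0^T\EE[Z_tm_t^\vartheta]dt$ are preserved. It remains to note that $\EE\pi_t^2-\EE(\bar\pi_t^\vartheta)^2=A_t-A_t^\vartheta$.
\end{proof}

Next, we recall the filtering equation (\cite{FKK}, \cite[Theorem 8.1]{LS}). The innovations $dI^1=(dP-\hat m\,dt)/\sigma$ and $dI^2=(dZ-\hat\pi\,dt)/\epsilon$ form a $(\cG_t)$-Brownian motion. If $d\chi=\beta^0dt+\beta^1dB^1+\beta^3dB^3$, with square integrable initial value and coefficients, then
\begin{equation}\label{eq:filter}
d\hat\chi=\hat\beta^0dt+\EE\big[\sigma^{-1}(m-\hat m)\chi+\beta^1\,\big|\,\cG_t\big]dI^1+\epsilon^{-1}\EE\big[(\pi-\hat\pi)\chi\,\big|\,\cG_t\big]dI^2 .
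\end{equation}
We associate with the strategy $\pi$ the functions
\begin{equation}\label{eq:w}
w_t:=\frac{\EE(m_t-\hat m_t)^2}{\Sigma_t}\quad(t>0),\qquad w_0:=\theta,\qquad C_t:=\EE[(m_t-\hat m_t)\pi_t].
\end{equation}

\begin{lemma}\label{le:var}
The function $w$ is locally absolutely continuous on $(0,T]$, takes values in $[0,\theta]$, and satisfies
\begin{equation}\label{eq:var}
C^2\le\epsilon^2\,\Sigma\,\big(G(w)-\dot w\big)\quad\text{a.e.}
\end{equation}
If equality holds a.e., then $\mathrm{Var}(m_t|\cG_t)$ and $\mathrm{Cov}(m_t,\pi_t|\cG_t)$ are deterministic for a.e.\ $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:filter}, the square integrable martingale $\hat m$ satisfies
\begin{equation}\label{eq:mhat}
d\hat m=\sigma^{-1}\big(\mathrm{Var}(m_t|\cG_t)+(1-\theta)\Sigma\big)dI^1+\epsilon^{-1}\mathrm{Cov}(m_t,\pi_t|\cG_t)\,dI^2 .
\end{equation}
Let $D_t:=t-\EE\hat m_t^2=\Sigma_t(1-\theta+w_t)$. Jensen's inequality gives $\dot D\le1-D^2/\sigma^2-C^2/\epsilon^2$, with equality only if both integrands in \eqref{eq:mhat} are deterministic. Written in terms of $w$, this is \eqref{eq:var}. Comparison with $\dot\Sigma=1-\Sigma^2/\sigma^2$ gives $D\le\Sigma$, that is, $w\le\theta$.
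\end{proof}

For $t>0$ and $\vartheta\in(\theta,1]$, let $\nu_t(x)$ be the conditional density of $m^\vartheta_t$ given $\cG_t$. By Lemma \ref{le:lift}, it is the conditional law of $m_t$ convolved with a normal law of variance $(\vartheta-\theta)\Sigma_t$. In particular it is smooth, however irregular $\pi$ may be. We introduce its normalized mean Fisher information and its mean entropy,
\[
j^\vartheta_t:=\Sigma_t\,\EE\int_\RR\frac{(\partial_x\nu_t)^2}{\nu_t}dx,\qquad H_t^\vartheta:=-\EE\int_\RR\nu_t\log\nu_t\,dx .
\]
We define $N^\vartheta_t$ so that $\Sigma_tN_t^\vartheta$ is the variance of a normal law with entropy $H_t^\vartheta$.

Recall two classical facts \cite{Stam,Blachman}. The entropy power of a density lies between the reciprocal of its Fisher information and its variance. Convolution with a normal law of variance $s$ increases both the entropy power and the reciprocal of the Fisher information by at least $s$. We apply these facts for each $\omega$ and take expectations, using the concavity of $\log x$ and of $x/(1+sx)$, and the convexity of $\log(e^x+s)$. This gives, for $\theta<\vartheta<\vartheta+\delta\le1$,
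\begin{equation}\label{eq:stam}
\frac1{j^\vartheta}\le N^\vartheta\le w+\vartheta-\theta\le\vartheta,\qquad
N^{\vartheta+\delta}\ge N^\vartheta+\delta,\qquad
j^{\vartheta+\delta}\le\frac{j^\vartheta}{1+\delta j^\vartheta}.
\end{equation}

The following identity converts trading costs into entropy. It is proved in the Appendix.

\begin{lemma}\label{le:entropy}
For every $\vartheta\in(\theta,1]$, we have $N^\vartheta_t\to\vartheta$ as $t\downarrow0$ and, for all $t\in(0,T]$,
\begin{equation}\label{eq:entropy}
\frac1{\epsilon^2}\int_0^tA^\vartheta\,dt'=\int_0^t\frac{q^\vartheta(j^\vartheta-1/\vartheta)+g(\theta-w)}{\Sigma}\,dt'+\log\frac{\vartheta}{N_t^\vartheta}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:rent}
Let $\theta\in(0,1)$ and $\pi\in\cA_\theta$. The function $w$ in \eqref{eq:w} belongs to $\cW_\theta$, and
\begin{equation}\label{eq:bounds}
\cL(\pi)\ge\epsilon^2\ell(w),\qquad
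\liminf_{\delta\downarrow0}\frac1\delta\int_0^T\big(A-A^{\theta+\delta}\big)dt\ge\epsilon^2r(w).
\end{equation}
Consequently, in every menu the function $U$ is nondecreasing, and at each of its points of differentiability
\begin{equation}\label{eq:virtual}
\cL(\pi^\theta)+\frac{\kappa}{\phi_a}U'(\theta)\ge\epsilon^2\Lambda(\theta,\kappa)\qquad\text{for all }\kappa>0.
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{le:entropy} and \eqref{eq:stam} show that $w_t\to\theta$ as $t\downarrow0$. In \eqref{eq:entropy}, we use the bounds $A^\vartheta\le A$ and $1/j^\vartheta\le N^\vartheta\le w+\vartheta-\theta$, and then let $\vartheta\downarrow\theta$. The integrand stays nonnegative, and $q(1/w-1/\theta)+g(\theta-w)=\Sigma G(w)/w$. Hence Fatou's lemma yields
\[
\frac1{\epsilon^2}\int_0^tA\,dt'\ge\int_0^t\frac{G(w)}wdt'+\log\frac\theta{w_t},\qquad t\in(0,T].
\]
Thus $w$ is bounded away from zero and $G(w)$ is integrable. By \eqref{eq:var}, $u=(G(w)-\dot w)/w^2$ is nonnegative, and the last display reads
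\begin{equation}\label{eq:Auw}
\int_0^TA\,dt\ge\epsilon^2\int_0^Tuw\,dt.
\end{equation}
Therefore $u$ and $\dot w$ are integrable, and $w\in\cW_\theta$. Next, by orthogonality,
\begin{equation}\label{eq:Ldec}
\cL(\pi)=\EE\int_0^T(\hat\pi-b\hat m)^2dt+\int_0^T\big(A-2bC+\epsilon^2cw\big)dt .
\end{equation}
By \eqref{eq:var}, $bC\le\epsilon^2w\sqrt{cu}$. Together with \eqref{eq:Auw}, this proves the first inequality in \eqref{eq:bounds}.

For the second, let $\theta<\vartheta<\vartheta'\le1$, $\delta':=\vartheta'-\vartheta$, and $a^\vartheta:=q^\vartheta/\vartheta=1+g-\vartheta g$. We subtract the identities \eqref{eq:entropy} for $\vartheta$ and $\vartheta'$, and use $A\ge A^\vartheta$ and the last two inequalities in \eqref{eq:stam}:
\[
\frac1{\epsilon^2}\int_0^T\big(A-A^{\vartheta'}\big)dt\ge
\int_0^T\frac{\vartheta j^\vartheta-1}{\Sigma}\Big(a^\vartheta-\frac{a^{\vartheta'}}{1+\delta'j^\vartheta}\Big)dt+\log\frac{1+\delta'/N_T^\vartheta}{1+\delta'/\vartheta}.
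\]
Both factors in the integrand are nonnegative and increasing in $j^\vartheta\ge1/\vartheta$. Hence we may replace $j^\vartheta$ and $1/N^\vartheta$ by their lower bound $1/(w+\vartheta-\theta)$. Letting $\vartheta\downarrow\theta$ with $\vartheta'=\theta+\delta$ fixed, we obtain from Fatou's lemma
\[
\frac1{\epsilon^2}\int_0^T\big(A-A^{\theta+\delta}\big)dt\ge
\delta\int_0^T\frac{G(w)}{w(w+\delta)}dt+\log\frac{1+\delta/w_T}{1+\delta/\theta}.
\]
We divide by $\delta$, let $\delta\downarrow0$, and recall \eqref{eq:r}. This completes the proof of \eqref{eq:bounds}.

Finally, consider a menu and take $\pi=\pi^\theta$. Lemma \ref{le:mimic} and Definition \ref{def:menu}(b) give $U(\theta+\delta)-U(\theta)\ge\phi_a\int_0^T(A-A^{\theta+\delta})dt\ge0$. Hence $U'(\theta)\ge\phi_a\epsilon^2r(w)$ wherever the derivative exists, and \eqref{eq:virtual} follows.
\end{proof}

\subsection{Solution to the relaxed problem}

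\begin{proposition}\label{prop:ode}
Let $\theta\in(0,1]$ and $\kappa>0$. There is a unique pair $(w,\mu)$, with $w\in\cW_\theta$, $\mu$ absolutely continuous and $0\le\mu w^2<\kappa$, such that
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot w&=G(w)-c\rho^2w^2,& w_0&=\theta,\\
\dot\mu&=\big(\Gamma(w)+2c\rho^2w\big)\mu-c(1-\rho)^2,& \mu_T&=0,
\end{aligned}
\qquad\text{where}\quad\rho:=\frac1{1+\kappa/w-\mu w}.
\end{equation}
It satisfies $0<\rho<1$ and $\mu_0=0$. The function $w$ is the unique minimizer in the relaxed problem, and
\[
\ell(w)=\int_0^Tc\,w(1-\rho)^2dt,\qquad r(w)=\int_0^Tc\rho^2dt=:R(\theta,\kappa).
\]
\end{proposition}
\begin{proof}
\emph{Existence.} In the variables $x=1/w-1/\theta$ and $n=\mu w^2$, the system becomes
\begin{equation}\label{eq:xn}
\dot x=c\rho^2-\Phi(x),\quad x_0=0,\qquad\dot n=n\,\partial_x\Phi(x)-cw^2(1-\rho)^2,\quad n_T=0,
\end{equation}
where $\Phi(x):=((1+g)x+qx^2)/\Sigma$ and $\rho=w/(w+\kappa-n)$. Let $\mathcal K$ be the set of continuous $x$ with $0\le x_t\le\int_0^tc$. Since $\int_0^tc=O(t^2)$, the function $\Phi(x)$ is bounded uniformly over $\mathcal K$.

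Given $x\in\mathcal K$, we solve the equation for $n$ backward on $(0,T]$. Its right-hand side is nonpositive at $n=0$ and positive at $n=\kappa$. Hence $0\le n<\kappa$ and $0<\rho<1$. With this $\rho$ frozen, the first equation has a unique solution $\tilde x\in\mathcal K$. Indeed, existence follows by starting from zero at a time $t_0$ and letting $t_0\downarrow0$. Since $\Phi$ increases on $\RR_+$, two solutions with inputs $\rho,\rho'$ differ by at most $\int_0^Tc|\rho^2-\rho'^2|dt$. By the same bound and dominated convergence, the map $x\mapsto\tilde x$ is continuous in the uniform norm. Its range is uniformly Lipschitz, so Schauder's theorem gives a fixed point.

For the resulting pair, $\mu_t\le\int_t^Tc_{t'}\exp(-\int_t^{t'}\Gamma)\,dt'$. This tends to zero as $t\downarrow0$, because $\Gamma\ge(1-g)/\Sigma$ is not integrable at zero. Integrating the equation for $\mu$ then shows that $\mu\Gamma$ is integrable, so $\mu$ is absolutely continuous on $[0,T]$.

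\emph{Optimality.} Let $(w,\mu)$ be any solution in the stated class. We set
\[
\psi:=\frac1{\rho w}=\frac1w+\frac\kappa{w^2}-\mu,\qquad K(y):=G(y)\Big(\frac1y+\frac\kappa{y^2}-\psi\Big).
\]
Differentiating $\psi$, and using $\rho^2(2/\rho-1)+(1-\rho)^2=1$, we find $\dot\psi=c+\partial_yK(w)$. The function $K$ is strictly convex on $(0,\theta]$. Indeed, $G$ is concave, $G(y)/y$ is strictly convex, and $\Sigma\,\partial_y^2(G(y)/y^2)=(6q-2py)/y^4$ is positive because $q\ge\theta p$.

For $y\in\cW_\theta$, we have $2\sqrt{c(G(y)-\dot y)}\le c/\psi+\psi(G(y)-\dot y)$, with equality for $y=w$. Using \eqref{eq:r} and integrating $\psi\dot y$ by parts, we get
\[
\ell(y)+\kappa r(y)\ge\int_0^T\big((c-\dot\psi)y+K(y)\big)dt+\Big(\psi_Ty_T-\log y_T+\frac\kappa{y_T}\Big)+\mathrm{const},
\]
with a constant independent of $y$, and with equality for $y=w$. The integrand and the terminal term are strictly convex in $y$, and their derivatives vanish at $w$. Hence $w$ is the unique minimizer. As $w$ determines $\rho$ and $\mu$ through \eqref{eq:ode}, the pair is unique.
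\end{proof}

The next lemma, proved in the Appendix, will give us the global incentive constraints.

\begin{lemma}\label{le:mono}
The function $\Lambda(\cdot,\kappa)$ is nondecreasing and Lipschitz on $(0,1]$, with a constant independent of $\kappa$. If $\theta<\theta'$ and $\kappa_1<\kappa_2$, then $R(\theta,\kappa_2)\le R(\theta',\kappa_1)$.
\end{lemma}

\section{Solution to the broker's problem}\label{sec:sol}

The goal of this section is to show that the bound \eqref{eq:virtual} is attained by all types at once. We need the usual regularity condition of screening theory.

\begin{ass}\label{ass:mhr}
The function $h=(1-F)/f$ is strictly decreasing on $\Theta$.
\end{ass}

As $\Theta$ is bounded, the assumption holds for every log-concave density, and in particular for the uniform prior.

For $\theta\in\Theta$, let $\kappa(\theta):=\phi_ah(\theta)/\phi$, let $(w,\rho)$ be given by Proposition \ref{prop:ode} for $(\theta,\kappa(\theta))$, and set
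\[
r^*(\theta):=R(\theta,\kappa(\theta)),\qquad U^*(\theta):=R_a+\phi_a\epsilon^2\int_{\underline\theta}^\theta r^*(y)\,dy .
\]
We define two linear functionals of the observed path:
\begin{align}
dY_t&=\frac{\Sigma_t(1-\theta+w_t)}{\sigma^2}(dP_t-Y_tdt)+\frac{\Sigma_tw_tb_t\rho_t}{\epsilon^2}(dZ_t-b_tY_tdt),\qquad Y_0=0,\label{eq:Y}\\
\tau_t&:=\rho_t\frac{P_T-P_t}{2\phi}+(1-\rho_t)\,b_tY_t .\nonumber
\end{align}
The fee intended for the type $\theta$ is
\begin{equation}\label{eq:fee}
\xi^\theta_*:=k(\theta)+\int_0^TZ\,dP-2\phi_a\int_0^T\tau\,dZ+\phi_a\int_0^T\tau^2dt .
\end{equation}
Here $\int\rho P_T\,dZ$ means $P_T\int\rho\,dZ$, and
\[
k(\theta):=-U^*(\theta)-\phi_a\epsilon^2(1-\theta)r^*(\theta)-\frac{\phi_a}{4\phi^2}\int_0^T\rho_t^2\Big(\sigma^2(T-t)+\frac{(T-t)^3}3\Big)dt .
\]

\begin{lemma}\label{le:response}
The fee $\xi_*^\theta$ is integrable under every strategy of every type $\vartheta$. A strategy is a best response to it if and only if
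\begin{equation}\label{eq:pi}
\pi_t=b_t\big(Y_t+\rho_t(m_t-Y_t)\big),\qquad dt\times d\PP\text{-a.e.}
\end{equation}
The resulting value of the type $\vartheta$ is $U^*(\theta)+\phi_a\epsilon^2r^*(\theta)(\vartheta-\theta)$. If $\vartheta=\theta$, a best response satisfies $\cL(\pi)=\epsilon^2\ell(w)$.
\end{lemma}
\begin{proof}
Integrability follows from $\EE\int_0^T\pi^2dt<\infty$ and from the boundedness of the coefficients in \eqref{eq:Y}. Since $P$ is independent of $B^2$, we have $\EE\int_0^T\tau\,dZ=\EE\int_0^T\tau\pi\,dt$. Hence
\[
J_a(\pi,\xi_*^\theta)=-k(\theta)-\phi_a\,\EE\int_0^T(\pi-\tau)^2dt .
\]
As $\EE[P_T-P_t|\cF_t]=(T-t)m_t$, the right-hand side of \eqref{eq:pi} equals $\bar\tau_t:=\EE[\tau_t|\cF_t]$. Thus $\EE(\pi_t-\tau_t)^2=\EE(\pi_t-\bar\tau_t)^2+\EE(\tau_t-\bar\tau_t)^2$. The last term does not depend on $\pi$. Indeed, the law of $P$ is that of the model with $\vartheta=1$, and so
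\[
\EE(\tau_t-\bar\tau_t)^2=\frac{\rho_t^2}{4\phi^2}\Big(\EE(P_T-P_t)^2-(T-t)^2\EE m_t^2\Big)
=\frac{\rho_t^2}{4\phi^2}\Big(\sigma^2(T-t)+\frac{(T-t)^3}3\Big)+(1-\vartheta)\epsilon^2c_t\rho_t^2 .
\]
The feedback rule \eqref{eq:pi} leads to a linear stochastic equation, and hence defines a strategy. This proves the claims about the best response and its value.

If $\vartheta=\theta$, then $e:=m-Y$ satisfies
\[
de=-\Big(\frac{\Sigma(1-\theta+w)}{\sigma^2}+c\rho^2w\Big)e\,dt-\frac{\Sigma w}\sigma dB^1-\frac{\Sigma wb\rho}\epsilon dB^2+\sqrt q\,dB^3 .
\]
By the first equation in \eqref{eq:ode}, $\Sigma w$ solves the resulting linear equation for $\EE e^2$. Therefore $\cL(\pi)=\int_0^Tb^2(1-\rho)^2\Sigma w\,dt=\epsilon^2\ell(w)$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:mhr}, the fees \eqref{eq:fee} and the strategies \eqref{eq:pi} form an optimal menu, and
\begin{equation}\label{eq:value}
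V_p=\int_\Theta\Big(S(\theta)-R_a-\phi\epsilon^2\Lambda\big(\theta,\kappa(\theta)\big)\Big)f(\theta)\,d\theta .
\end{equation}
In every optimal menu, almost every type trades according to \eqref{eq:pi}, and $Y_t=\EE[m_t|\cG_t]$ under his strategy.
\end{theorem}
\begin{proof}
Consider any menu. By Theorem \ref{thm:rent}, $U$ is nondecreasing, so that $U(\theta)-R_a\ge\int_{\underline\theta}^\theta U'(y)dy$. Fubini's theorem and \eqref{eq:virtual}, with $\kappa=\kappa(\theta)$, give
\begin{equation}\label{eq:chain}
\int_\Theta\big(\phi\cL(\pi^\theta)+U-R_a\big)f\,d\theta\ge\int_\Theta\big(\phi\cL(\pi^\theta)+hU'\big)f\,d\theta\ge\phi\epsilon^2\int_\Theta\Lambda(\theta,\kappa(\theta))f\,d\theta .
\end{equation}
Here $\Lambda$ is continuous, being Lipschitz in $\theta$ and concave in $\kappa$. It is bounded by $\int_0^Tc\,dt$, as one sees by taking $w\equiv\theta$. By \eqref{eq:surplus} and \eqref{eq:chain}, $V_p$ is at most the right-hand side of \eqref{eq:value}.

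By Assumption \ref{ass:mhr} and Lemma \ref{le:mono}, $r^*$ is nondecreasing. Hence $U^*$ is convex, and
\[
U^*(\vartheta)\ge U^*(\theta)+\phi_a\epsilon^2r^*(\theta)(\vartheta-\theta),\qquad\theta,\vartheta\in\Theta .
\]
By Lemma \ref{le:response}, the proposed family is therefore a menu, with $U=U^*$. For this menu both inequalities in \eqref{eq:chain} are equalities. This proves its optimality and \eqref{eq:value}.

Now consider any optimal menu. For almost every $\theta$, \eqref{eq:virtual} must be an equality at $\kappa=\kappa(\theta)$. Fix such a $\theta$ and let $\pi=\pi^\theta$. Then the function \eqref{eq:w} is the minimizer $w$ of Proposition \ref{prop:ode}, so that $u=c\rho^2$, and $\cL(\pi)=\epsilon^2\ell(w)$. Going back to \eqref{eq:Auw} and \eqref{eq:Ldec}, we find
\[
\hat\pi=b\hat m,\qquad C=b\rho\,\Sigma w,\qquad\int_0^TA\,dt=\int_0^Tb^2\rho^2\Sigma w\,dt .
\]
Consequently,
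\[
\EE\int_0^T\big(\pi-\hat\pi-b\rho(m-\hat m)\big)^2dt=\int_0^T\big(A-2b\rho C+b^2\rho^2\Sigma w\big)dt=0 .
\]
Moreover, \eqref{eq:var} is an equality. By Lemma \ref{le:var}, the conditional variance and covariance in \eqref{eq:mhat} equal $\Sigma w$ and $C$. Thus $\hat m$ solves \eqref{eq:Y}, so $\hat m=Y$ and \eqref{eq:pi} holds.
\end{proof}

\begin{remark}
Under a fee consisting of a fixed charge and a share of $\int Z\,dP$, the client trades at a rate $\alpha bm$, with a constant $\alpha$. For such a rate, $\hat\pi=b\hat m$ forces $\alpha=1$, whereas $C=b\rho\Sigma w$ forces $\alpha<1$. Hence, under Assumption \ref{ass:mhr}, no menu of such fees is optimal.
\end{remark}

\begin{remark}
Without Assumption \ref{ass:mhr}, the right-hand side of \eqref{eq:value} remains an upper bound, and the proof shows that it is attained whenever $r^*$ is nondecreasing. We do not determine the optimal menu when $r^*$ is not monotone.
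\end{remark}

\section{The cost of not knowing the quality of the signal}\label{sec:cost}

Let $V_{fb}:=\int_\Theta(S(\theta)-R_a)f\,d\theta$ be the value of a broker who observes $\theta$ (Proposition \ref{prop:known}). She would also obtain $V_{fb}$ if the client could continuously report a forecast $\tilde m$. Indeed, under the fee \eqref{eq:fee} with $\tau=b\tilde m$ and $k=-R_a$, every type has the value $R_a$ whatever he reports, and so is willing to report the truth. Thus $V_{fb}-V_p$ is also the cost of having to communicate through noisy trades.

\begin{theorem}\label{thm:small}
Under Assumption \ref{ass:mhr},
\[
\lim_{\epsilon\downarrow0}\ \epsilon^{-2/3}\,(V_{fb}-V_p)=3\int_\Theta\int_0^T\Big(\frac14\,\phi^2\phi_a\,h(\theta)\,q^\theta_t\,\Sigma_t\,b_t^4\Big)^{1/3}dt\,f(\theta)\,d\theta .
\]
\end{theorem}
\begin{proof}
Fix $(\theta,\kappa)$ and let $\gamma:=\Sigma b^2=\epsilon^2c$. The minimum of $\gamma v+\kappa q/(\Sigma v^2)$ over $v>0$ is attained at $v_t:=(2\kappa q/(\Sigma\gamma))^{1/3}$, and equals $\lambda_t:=3(\kappa q\Sigma b^4/4)^{1/3}$. We claim that $\epsilon^{4/3}\Lambda(\theta,\kappa)\to\int_0^T\lambda\,dt$.

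For $\eta\in(0,T)$, let $y_t:=\min(\theta,\epsilon^{2/3}v_{t\wedge(T-\eta)})$. Near zero, $v$ is decreasing and of order $t^{-2/3}$. Away from zero, $y$ and $\dot y$ are $O(\epsilon^{2/3})$. Hence $y\in\cW_\theta$ for small $\epsilon$. We use $\ell(y)\le\int_0^T(c+u)y\,dt$, the identities \eqref{eq:r}, and the facts that $G(\theta)=0$ and $G\le q/\Sigma$. They give
\[
\epsilon^2\Lambda\le\epsilon^{2/3}\int_0^T\Big(\gamma_t v_{t\wedge(T-\eta)}+\frac{\kappa q_t}{\Sigma_tv_{t\wedge(T-\eta)}^2}\Big)dt+O(\epsilon^{4/3}).
\]
Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ proves the upper bound in the claim.

In particular, the minimizer satisfies $\int_0^T\gamma(w(1-\rho)^2+\kappa\rho^2)dt\to0$. Hence $\rho\to0$ and $w\to0$ in measure. By \eqref{eq:r} and the arithmetic-geometric mean inequality,
\[
\epsilon^2\Lambda\ge\int_0^T\Big(\gamma w(1-\rho)^2+\frac{\kappa\epsilon^2G(w)}{w^2}\Big)dt\ge3\epsilon^{2/3}\int_0^T\Big(\frac14\kappa\gamma^2(1-\rho)^4G(w)\Big)^{1/3}dt .
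\]
Fatou's lemma completes the proof of the claim. By Lemma \ref{le:mono}, $\Lambda(\theta,\kappa)\le(1+\kappa)\Lambda(1,1)$. Since $\int_\Theta hf\,d\theta\le1$, the theorem follows from \eqref{eq:value} by dominated convergence.
\end{proof}

Finally, we consider a broker who has no prior, and we take $\Theta=(0,1)$. The surplus $S(0)$ is available from the price history alone, so $S(\theta)-S(0)$ is the value of the private signal. We say that a menu \emph{guarantees the share} $\alpha$ if
\[
J_p(\pi^\theta,\xi^\theta)\ge S(0)-R_a+\alpha\big(S(\theta)-S(0)\big)\qquad\text{for all }\theta\in(0,1).
\]

\begin{theorem}\label{thm:robust}
For all $T,\sigma,\epsilon>0$, the largest share that a menu can guarantee is
\[
\alpha^*=\frac{\phi_a+\phi_p}{2\phi_a+\phi_p}.
\]
It is guaranteed by a single fee of the form \eqref{eq:fee}, with a suitable constant $k$, in which $\rho\equiv\alpha^*$ and $Y$ is the Kalman filter based on the price alone.
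\end{theorem}
\begin{proof}
Let $\bar\gamma:=\int_0^T\Sigma b^2dt$, so that $S(\theta)-S(0)=\phi\theta\bar\gamma$. The minimum of $(1-\rho)^2+(\phi_a/\phi)\rho^2$ equals $1-\alpha^*$ and is attained at $\rho=\alpha^*$.

Take $\rho\equiv\alpha^*$ and $dY=\sigma^{-2}\Sigma\,(dP-Ydt)$, $Y_0=0$. Then $\EE(m-Y)^2=\theta\Sigma$ for every type. The proof of Lemma \ref{le:response} shows that, for a suitable $k$, we have $U(\theta)=R_a+\phi_a\rho^2\theta\bar\gamma$ and $\cL(\pi^\theta)=(1-\rho)^2\theta\bar\gamma$. By \eqref{eq:surplus}, this fee guarantees the share $\alpha^*$.

Conversely, assume that a menu guarantees $\alpha>\alpha^*$, and let $\bar U:=U-R_a\ge0$. By \eqref{eq:surplus},
\[
\phi\cL(\pi^\theta)+\bar U(\theta)\le(1-\alpha)\phi\theta\bar\gamma .
\]
By \eqref{eq:xn}, the minimizer of the relaxed problem satisfies $w\ge\theta/(1+\theta\int_0^Tc\,dt)$. Hence \eqref{eq:virtual}, with $\kappa=\phi_a\theta/\phi$, gives for almost every $\theta$
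\[
\phi\cL(\pi^\theta)+\theta\bar U'(\theta)\ge\frac{(1-\alpha^*)\phi\theta\bar\gamma}{1+\theta\int_0^Tc\,dt}.
\]
Subtracting, we find $\eta>0$ such that $(\bar U/\theta)'\ge\eta/\theta$ for almost every small $\theta$. As $\bar U$ is nondecreasing, the singular part of the derivative of $\bar U/\theta$ is nonnegative. Thus $\bar U(\theta)/\theta\to-\infty$ as $\theta\downarrow0$, which contradicts $\bar U\ge0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{le:entropy}]
We work on $[t_0,T]$ with $t_0>0$, and primes on $\chi$ and $\nu$ denote derivatives in $x$. Let $s=(\vartheta-\theta)\Sigma$, and let $\chi_t(\cdot)$ be the normal density with mean $m_t$ and variance $s_t$. By Lemma \ref{le:lift}, $\nu_t(x)=\hat\chi_t(x)$. It\^o's formula gives
\[
d\chi=\tfrac12\bar q\,\chi''dt-\chi'dm,\qquad\bar q:=\dot s+\frac{d\langle m\rangle}{dt}=q^\vartheta+(1-\vartheta)^2g .
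\]
Since $m\chi=x\chi+s\chi'$, equation \eqref{eq:filter} becomes
\[
d\nu=\tfrac12\bar q\,\nu''dt+\sigma^{-1}\eta_1\,dI^1+\epsilon^{-1}\eta_2\,dI^2,\qquad
\eta_1:=(x-\hat m)\nu-(1-\vartheta)\Sigma\nu',\qquad\eta_2:=\EE[(\pi-\hat\pi)\chi|\cG_t].
\]
By the Bayes formula, $\eta_2/\nu$ evaluated at $x=m_t^\vartheta$ equals $\bar\pi_t^\vartheta-\hat\pi_t$. Using also $\int(x-\hat m)\nu'dx=-1$, we obtain
\begin{equation}\label{eq:eta}
\EE\int_\RR\frac{\eta_2^2}\nu dx=A^\vartheta,\qquad
\EE\int_\RR\frac{\eta_1^2}\nu dx=\Sigma\Big((w+\vartheta-\theta)+2(1-\vartheta)+(1-\vartheta)^2j^\vartheta\Big).
\end{equation}

We now apply It\^o's formula to $\nu\log\nu$ for fixed $x$, take expectations, and integrate in $x$. Let us justify these steps. On $[t_0,T]$, both $\chi$ and $\nu$ are positive and bounded by a constant, and so $\nu(1+\log\nu)^2$ is bounded. Each $\eta_i$ has the form $\EE[\zeta\chi|\cG_t]$, with $\zeta\in L^2(dt\times d\PP)$ for fixed $x$. Hence $\eta_i^2\le\nu\,\EE[\zeta^2\chi|\cG_t]$, and the stochastic integrals are true martingales. The Cauchy--Schwarz inequality also gives $\int(\nu')^2/\nu\,dx\le1/s$ and $\int(\nu'')^2/\nu\,dx\le2/s^2$. Distinguishing the cases $\nu\ge e^{-|x|}$ and $\nu<e^{-|x|}$, we see that $\nu(1+\log\nu)^2$ is at most a constant times $(1+x^2)\nu+e^{-|x|/2}$. Therefore $\nu\log\nu$, $(1+\log\nu)\nu'$ and $(1+\log\nu)\nu''$ are bounded in $L^1(dx\times d\PP)$, uniformly in $t$. This justifies the use of Fubini's theorem, as well as the identity $\int(1+\log\nu)\nu''dx=-\int(\nu')^2/\nu\,dx$.

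We conclude from \eqref{eq:eta} that $H^\vartheta$ is absolutely continuous on $[t_0,T]$, with
\[
2\dot H^\vartheta=\frac{q^\vartheta j^\vartheta-g(w-\theta+2-\vartheta)}\Sigma-\frac{A^\vartheta}{\epsilon^2}.
\]
Subtracting $\dot\Sigma/\Sigma=(1-g)/\Sigma$, we get
\begin{equation}\label{eq:logN}
\frac d{dt}\log N^\vartheta=\frac{q^\vartheta(j^\vartheta-1/\vartheta)+g(\theta-w)}\Sigma-\frac{A^\vartheta}{\epsilon^2}\qquad\text{a.e. on }(0,T].
\end{equation}
Now $j^\vartheta N^\vartheta\ge1$, $N^\vartheta\le\vartheta\le q^\vartheta\le1$, $w\le\theta$ and $\Sigma_t\le t$. Hence $\dot N^\vartheta\ge(\vartheta-N^\vartheta)/t-A/\epsilon^2$, that is, $\frac d{dt}\big(t(\vartheta-N^\vartheta_t)\big)\le tA_t/\epsilon^2$. It follows that $0\le\vartheta-N_t^\vartheta\le\epsilon^{-2}\int_0^tA\,dt'$, which tends to zero as $t\downarrow0$. Integrating \eqref{eq:logN} gives \eqref{eq:entropy}.
\end{proof}

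\begin{proof}[Proof of Lemma \ref{le:mono}]
\emph{Step 1: the derivative in $\theta$.} Let $(w,\mu,\rho)$ solve \eqref{eq:ode} for $(\theta,\kappa)$, and let $u=c\rho^2$. For $\theta+\delta\in(0,1]$, let $w+z$ be the element of $\cW_{\theta+\delta}$ with the same $u$. It is obtained from the first equation in \eqref{eq:xn}. Then $z_0=\delta$ and
\[
\dot z=\Gamma(w)(\delta-z)-\frac g\Sigma(\delta-z)^2-u(2w+z)z .
\]
As $G$ is an increasing function of $\theta-w\in[0,1]$, the sum of the first two terms has the sign of $\delta-z$. Hence $z$ stays between $0$ and $\delta$. Since $g/\Sigma$ is bounded, we obtain $\frac d{dt}(\mu z)=\delta\mu\Gamma(w)-c(1-\rho)^2z+O(\delta^2)$. Using $\mu_0=\mu_T=0$, we get
\[
\Lambda(\theta+\delta,\kappa)-\Lambda(\theta,\kappa)\le\int_0^Tc(1-\rho)^2z\,dt=\delta\int_0^T\mu\Gamma(w)\,dt+O(\delta^2).
\]
The middle term is at most $|\delta|\int_0^Tc\,dt$, and $\delta$ may have either sign. Thus $\Lambda(\cdot,\kappa)$ is Lipschitz, and
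\begin{equation}\label{eq:env}
\partial_\theta\Lambda(\theta,\kappa)=\int_0^T\mu\Gamma(w)\,dt\ge0\qquad\text{for a.e. }\theta .
\end{equation}

We will show that the integral in \eqref{eq:env} is nondecreasing in $\kappa$. Fix $\theta$ and $\kappa_1<\kappa_2$. Denote the solutions of \eqref{eq:ode} by $(w_i,\mu_i,\rho_i)$, $i=1,2$, and set $\iota_i:=\rho_i^2w_i$. These functions are continuously differentiable on $(0,T]$.

\smallskip
\emph{Step 2: $w_1\le w_2$.} The functions $w_1\wedge w_2$ and $w_1\vee w_2$ belong to $\cW_\theta$. Since $\ell$ and $r$ are integrals of functions of $(t,w,\dot w)$,
\[
(\ell+\kappa_1r)(w_1\wedge w_2)+(\ell+\kappa_2r)(w_1\vee w_2)=\Lambda(\theta,\kappa_1)+\Lambda(\theta,\kappa_2)+(\kappa_2-\kappa_1)\big(r(w_1\vee w_2)-r(w_2)\big).
\]
By \eqref{eq:r}, the last term is nonpositive. Uniqueness of the minimizer gives $w_1\vee w_2=w_2$.

\smallskip
\emph{Step 3: $\iota_2\le\iota_1$ wherever $\mu_2<\mu_1$.} For $i,l\in\{1,2\}$, let
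\[
\Psi_{il}:=w_i^{-1/2}+\kappa_iw_i^{-3/2}-\mu_lw_i^{1/2},\qquad\text{so that}\quad\Psi_{ii}=\iota_i^{-1/2}.
\]
It suffices to prove that $\max(\Psi_{21},\Psi_{22})>\Psi_{11}$ on $[0,T)$. This holds at $t=0$. Suppose that equality first occurs at $t_0\in(0,T)$. Let $l$ be any index attaining the maximum at $t_0$, and let $\Psi$ be the common value of $\Psi_{2l}$ and $\Psi_{11}$ there. At $t_0$ we have:
\begin{itemize}
\item $\mu_l=\min(\mu_1,\mu_2)\le\mu_1$;
\item $w_2>w_1$, since $w_2=w_1$ would give $\Psi_{2l}>\Psi_{11}$;
\item $\iota_2\ge\iota_1$, since $\Psi_{22}\le\Psi_{11}$;
\item $\rho_l\le\rho_1$, since $l=2$ implies $\iota_2=\iota_1$.
\end{itemize}
Put $\beta(y):=\frac32\Psi-y^{-1/2}$. For $(i,i')=(1,1)$ and $(i,i')=(2,l)$, equations \eqref{eq:ode} give, at $t_0$,
\[
\dot\Psi_{ii'}=c\,\iota_i\,\beta(w_i)+c\sqrt{w_i}\Big((1-\rho_{i'})^2+2\mu_{i'}(\iota_i-\iota_{i'})\Big)-\frac{\beta(w_i)}{w_i}G(w_i)-\mu_{i'}\frac{2G(w_i)+w_i\Gamma(w_{i'})}{\sqrt{w_i}} .
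\]
We compare the two cases term by term. Since $\Psi=w_1^{-1/2}/\rho_1\ge w_1^{-1/2}$, on $[w_1,\theta]$ the function $\beta$ is positive and strictly increasing, and $\beta(y)/y$ is nonincreasing. Hence the first term is strictly larger for $(2,l)$. The second term is at least as large for $(2,l)$, by the four facts above. So is the third, because $G$ is nonnegative and decreasing. For the fourth, we use $\mu_l\le\mu_1$, the inequality $\Gamma(w_l)\le\Gamma(w_2)$, and the fact that
\[
\frac{2G(y)+y\Gamma(y)}{\sqrt y}=\frac{2q-py}{\Sigma\sqrt y}
\]
is positive and decreasing on $(0,\theta]$. Thus $\dot\Psi_{2l}>\dot\Psi_{11}$ at $t_0$, for every maximizing $l$. It follows that $\max(\Psi_{21},\Psi_{22})<\Psi_{11}$ just before $t_0$, which is a contradiction.

\smallskip
\emph{Step 4: conclusion.} Where $\mu_2\ge\mu_1$, Step 2 gives $\mu_2\Gamma(w_2)\ge\mu_1\Gamma(w_1)$. The remaining set is a countable union of open intervals. On each of them, $\iota_2\le\iota_1$ and hence $\rho_2\le\rho_1<1$. The difference $\mu_2-\mu_1$ vanishes at the endpoints, since both functions vanish at $0$ and $T$. Integrating the equations for $\mu_i$ over such an interval, we get
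\[
\int\big(\mu_2\Gamma(w_2)-\mu_1\Gamma(w_1)\big)dt=\int c\Big((1-\rho_2)^2-(1-\rho_1)^2+2(\mu_1\iota_1-\mu_2\iota_2)\Big)dt\ge0 .
\]
By \eqref{eq:env}, the function $\theta\mapsto\Lambda(\theta,\kappa_2)-\Lambda(\theta,\kappa_1)$ is therefore nondecreasing. Using the minimizer for one value of $\kappa$ as a competitor for the other, we obtain, for $\theta<\theta'$,
\[
(\kappa_2-\kappa_1)R(\theta,\kappa_2)\le\Lambda(\theta,\kappa_2)-\Lambda(\theta,\kappa_1)\le\Lambda(\theta',\kappa_2)-\Lambda(\theta',\kappa_1)\le(\kappa_2-\kappa_1)R(\theta',\kappa_1).\qedhere
\]
\end{proof}

\end{document}
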